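# Perona–Malik and Convex Diffusions as Estimators: The Exact Cases on Grids, and Near-Minimax Bounds on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pollak, Willsky, and Huang proved that one-dimensional total variation diffusion computes a maximum a posteriori (MAP) estimate, and asked which estimation problems nonlinear diffusions solve in general. We first show that exactness is exceptional. On a grid, within a broad class of piecewise smooth forces, only their diffusion and linear diffusion produce a MAP estimate or a posterior mean for white Gaussian noise at every time, whatever prior is allowed. We then show that diffusions nearly solve a different problem: minimax estimation under a hard bound on their own energy. Every convex diffusion with nonincreasing diffusivity, on every weighted graph with $N$ vertices, comes within a factor $O(\log^3N)$ of the minimax risk in Gaussian or Laplacian noise. The nonconvex Perona–Malik equation, on a connected graph of maximum degree $\Delta$, comes within a factor $O(\log N)$ in Gaussian noise of variance $\sigma^2$, provided that its contrast threshold is at least $C\sigma\sqrt\Delta\log N$. Both bounds are attained by a stopping rule that uses the noise distribution but not the energy bound.**

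***Index Terms*—Adaptive estimation, Cheeger inequality, minimax risk, nonlinear diffusion, Perona–Malik equation, total variation.**

## I. Introduction

A nonlinear diffusion filter restores a signal $\mathbf x\in\mathbb R^N$, defined on the vertices of a graph, by evolving a noisy observation of it:

$$\dot u_i=\sum_{j\sim i}F(u_j-u_i),\qquad \mathbf u(0)=\mathbf u^0=\mathbf x+\boldsymbol\xi. \tag{1}$$

The force $F$ is odd, and (1) is gradient descent for the energy $J(\mathbf u)=\sum_{i\sim j}\varphi(|u_i-u_j|)$, where $\varphi'=F$ and $\varphi(0)=0$. Pollak, Willsky, and Huang [1] raised two questions about such filters. Do they solve standard estimation problems? How well do they perform under a probabilistic noise model? They answered the first for $F=\operatorname{sgn}$ in one dimension (1-D), where the diffusion computes the total variation (TV) regularized estimate. Steidl *et al.* [2] found this independently.

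Beyond 1-D, TV diffusion and TV regularization differ [4], although conditions for their agreement are known [4], [5]. These results leave open whether a diffusion is exact for some other prior.

The second question has been studied mainly for other estimators. Minimax bounds are available for TV regularization [7]–[9] and for linear flows [10]. Constrained maximum likelihood (ML) can miss the minimax rate by a polynomial factor, even on $\ell^p$ balls with $1<p<2$ [11]. Efficient near-minimax procedures have been designed for certain bodies of type 2 [12] and for symmetric norms [13], but graph energy balls generally belong to neither class. For the Perona–Malik equation [3], there are results on ill-posedness [14] and on the stability of the discrete scheme [15]. We have not found a minimax bound for it in the literature.

Our benchmark is the minimax risk

$$R(\nu)=\inf_{\hat{\mathbf x}}\ \sup_{\mathbf x:\,J(\mathbf x)\le\nu}\mathbb E\|\hat{\mathbf x}(\mathbf u^0)-\mathbf x\|^2, \tag{2}$$

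where the infimum is over all estimators. We prove four results.

- On grids, among piecewise smooth forces with slope bounded below, the only exact diffusions are the linear one and the one in [1] (Proposition 5).
- Every convex diffusion with nonincreasing diffusivity $F(s)/s$, on every weighted graph, attains $R(\nu)$ within a factor $O(\log^3N)$. The noise may be Gaussian or Laplacian (Proposition 6).
- In Gaussian noise on a connected graph of bounded degree, the Perona–Malik equation attains $R(\nu)$ within a factor $O(\log N)$ if its threshold is at least $C\log N$ times the noise level (Proposition 7). The edges of the signal may have any shape and contrast.
- Under the same assumptions, one stopping rule achieves these bounds for all $\nu$ at once (Proposition 8).

We never compute $R(\nu)$. Instead, the noise that the diffusion has not yet removed serves as a prior in a lower bound: if the diffusion is slow, the problem is hard for every estimator. In the convex case, the main difficulty is to fit this prior under the hard constraint $J\le\nu$. We do so with a nonlinear analog of the higher-order Cheeger inequalities [19], [20].

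Section II gives three examples that delimit the results. Section III fixes notation, and Section IV develops the basic properties. The four results are proved in Section V, and Section VI lists open problems.

## II. Three Examples

In this section the noise is standard Gaussian.

### A. TV Diffusion on a Grid

Let $F=\operatorname{sgn}$ on a grid of dimension $d\ge2$. An edge with equal endpoint values may carry any force in $[-1,1]$. Take three consecutive interior pixels $i,j,k$ on a line, with data $0<y_i<y_j<y_k<1$.

These pixels have $2d-1$, $2d-2$, and $2d-1$ other neighbors, all distinct. Give each remaining pixel a different nonzero multiple of $10d$. Choose the signs so that the other neighbors exert total forces $3$, $0$, and $1$ on $i$, $j$, and $k$. All speeds are at most $2d$, so only the differences across $ij$ and $jk$ can vanish before time 1.

The velocities of $i,j,k$ are $(4,0,0)$ until $i$ meets $j$. They are then $(2,2,0)$ until both meet $k$, and $(2,1,1)$ afterward. Therefore

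$$u_i(1)=\frac{y_i+y_j}2+2,\qquad u_k(1)=\frac{y_i+y_j}4+\frac{y_k}2+1. \tag{3}$$

Thus $\partial u_i/\partial y_k\ne\partial u_k/\partial y_i$ on an open set of data. Section V-A shows that this rules out every prior.

### B. A Logarithmic Loss Is Unavoidable

Split the vertices into two equal groups, and let $\mu=1/\ln N$. Join pairs in different groups with weight $\mu/N$, and pairs in the same group with weight $(2-\mu)/N$. The graph Laplacian has eigenvalues $0,\mu,1,\dots,1$. For linear diffusion, projection onto the first two eigenvectors shows that $R(1/2)\le3$.

Let $\mathbf x$ be the second eigenvector scaled to length $\sqrt{\ln N}$, so that $J(\mathbf x)=1/2$. Before time $\frac14\ln N$, the surviving noise has squared norm at least of order $\sqrt N$. After that time, a fixed fraction of $\mathbf x$ has been erased. With probability tending to one, the squared error is therefore at least $c\ln N$ at all times.

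### C. Convexity and Subquadratic Growth Are Not Enough

Let $J(\mathbf u)=N^{-1/4}|u_1|+\|(u_2,\dots,u_N)\|$. Keeping only the first sample shows that $R(1)\le2$.

The gradient flow shrinks $|u_1|$ at rate $N^{-1/4}$ and the norm of the other samples at rate 1. Take $\mathbf x=(N^{1/4},0,\dots,0)$. Before time $\sqrt N/2$, about half of the noise amplitude or more survives. After that time, at least about half of the signal is gone. With probability tending to one, the squared error is at least $c\sqrt N$ at all times.

A near-minimax theorem for (2) must therefore use the graph structure of the energy.

## III. Background, Notation, and Definitions

Throughout, $N\ge2$ and $L=\log_2(2N)$. Positive constants $C,c$ may change from line to line. They may depend on the noise parameter $\kappa$ below and, for the Perona–Malik equation, on its profile $g$. They depend on nothing else.

### A. Convex Graph Energies

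A *potential* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ whose diffusivity $\varphi'(s)/s$ is nonincreasing. Examples are $s^p$ for $1\le p\le2$, the Huber function, and $\sqrt{1+s^2}-1$.

The function $s\mapsto\varphi(\sqrt s)$ is concave, and hence subadditive. Together with the convexity of $\varphi$, this gives

$$\varphi(s)+\varphi(s')\le\varphi(s+s')\le2\varphi(s)+2\varphi(s'), \tag{4}$$

$$\varphi(bs)\le b^2\varphi(s)\quad\text{for }b\ge1. \tag{5}$$

A *convex graph energy of order $q$* is a finite sum

$$J(\mathbf u)=\sum_a\varphi_a(\|D_a\mathbf u\|),$$

where each $\varphi_a$ is a potential and each vector $D_a\mathbf u$ consists of at most $q$ weighted differences $c(u_i-u_j)$. Order 1 covers all weighted graphs, with a different potential allowed on each edge. Order $d$ covers the usual isotropic energies on $d$-dimensional grids.

The concavity and subadditivity of $\varphi_a(\sqrt s)$ also give

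$$J(\mathbf w+\mathbf x)+J(\mathbf w-\mathbf x)\le2J(\mathbf w)+2J(\mathbf x). \tag{6}$$

The diffusion is $\dot{\mathbf u}\in-\partial J(\mathbf u)$, and $S_t$ denotes its solution map. For TV on a chain, this is the equation of [1]. In higher dimensions it allows regions to split, unlike the 2-D region-merging algorithm of [1].

### B. Noise

We call the noise *regular* if its samples are independent and share an even, absolutely continuous density with Poincaré constant at most $\sigma^2$ and Fisher information at most $\kappa/\sigma^2$. Gaussian noise is regular with $\kappa=1$, and Laplacian noise with $\kappa=4$ [17]. Rescaling preserves our classes of energies, so we set $\sigma=1$.

A random vector $\mathbf X$ is *tame* if $\mathbf X$ and $-\mathbf X$ have the same law and

$$\operatorname{Var}f(\mathbf X)\le\mathbb E\,|\nabla f|(\mathbf X)^2$$

for every locally Lipschitz $f$, where $|\nabla f|$ is the local slope. Regular noise is tame, because the Poincaré inequality tensorizes [17]. An odd nonexpansive image of a tame vector is tame. Taking $f$ linear or quadratic gives

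$$\mathbb E\langle\mathbf X,\mathbf b\rangle^2\le\|\mathbf b\|^2,\qquad \mathbb EX_i^4\le5\,\mathbb EX_i^2,\qquad \operatorname{Var}\|\mathbf X\|^2\le4\,\mathbb E\|\mathbf X\|^2. \tag{7}$$

Finally, we write

$$\mathbf u(t)=S_t(\mathbf x+\boldsymbol\xi),\qquad\mathbf w(t)=S_t(\boldsymbol\xi),\qquad e(t)=\mathbb E\|\mathbf w(t)\|^2.$$

## IV. Basic Properties

In this section, $J$ is a convex graph energy of order $q$ and the noise is regular.

*Proposition 1:* The map $S_t$ is well defined, odd, and nonexpansive, so $\mathbf w(t)$ is tame. The norm $\|\mathbf w(t)\|$ is nonincreasing. The function $e$ is absolutely continuous, $e(0)\le N$, and

$$\dot e(t)\le-2\,\mathbb EJ(\mathbf w(t))\quad\text{for almost all }t. \tag{8}$$

*Proof:* Existence, uniqueness, and nonexpansiveness hold for the gradient flow of any finite convex function [16]. The flow is odd because $J$ is even. If $\mathbf p\in\partial J(\mathbf w)$, then $\langle\mathbf p,\mathbf w\rangle\ge J(\mathbf w)$. Hence $\frac d{dt}\|\mathbf w\|^2\le-2J(\mathbf w)$, and the remaining claims follow by integration and (7). ∎

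The next proposition separates the signal from the noise, although the equation is nonlinear.

*Proposition 2:* For all $\mathbf x$, $\boldsymbol\xi$, and $t$,

$$\|\mathbf u(t)-\mathbf w(t)-\mathbf x\|^2\le4tJ(\mathbf x). \tag{9}$$

*Proof:* Let $\mathbf z=\mathbf u-\mathbf w-\mathbf x$, $\mathbf p=-\dot{\mathbf u}$, and $\mathbf p'=-\dot{\mathbf w}$. Then

$$\begin{aligned}\tfrac12\tfrac d{dt}\|\mathbf z\|^2&=\langle\mathbf p,\mathbf w+\mathbf x-\mathbf u\rangle+\langle\mathbf p',\mathbf u-\mathbf w\rangle+\langle\mathbf p',-\mathbf x\rangle\\&\le[J(\mathbf w+\mathbf x)-J(\mathbf u)]+[J(\mathbf u)-J(\mathbf w)]+[J(\mathbf w-\mathbf x)-J(\mathbf w)].\end{aligned}$$

By (6), this is at most $2J(\mathbf x)$. Since $\mathbf z(0)=0$, (9) follows. ∎

We next show that a tame signal cannot be estimated much better than by zero. The argument is of van Trees type. For Gaussian noise, a related use of the Poincaré inequality appears in [18].

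*Proposition 3:* Let $c_0=1/(1280(1+\kappa)^2)$ and $\nu>0$. If $\mathbf X$ is tame, $r=\mathbb E\|\mathbf X\|^2\ge1$, and $\mathbb EJ(\mathbf X)\le c_0\nu$, then $R(\nu)\ge c_0r$.

*Proof:* Take an estimator whose worst-case risk on $\{J\le\nu\}$ is $\varrho$. Let $\tilde{\mathbf x}$ be its projection onto the centered ball of radius $A\sqrt r$, where $A^2=80(1+\kappa)$. Put $\mathbf H(\mathbf x)=\mathbb E\tilde{\mathbf x}(\mathbf x+\boldsymbol\xi)$.

The derivative $\partial_lH_k$ is the covariance of $\tilde x_k$ with the location score of sample $l$. The scores are orthogonal and have variance at most $\kappa$. Bessel's inequality gives

$$\|\nabla H_k(\mathbf x)\|^2\le\kappa\operatorname{Var}\tilde x_k(\mathbf x+\boldsymbol\xi).$$

Take $\mathbf X$ independent of the noise, and let

$$V=\mathbb E\|\tilde{\mathbf x}(\mathbf X+\boldsymbol\xi)-\mathbf H(\mathbf X)\|^2,\qquad B=\mathbb E\|\mathbf H(\mathbf X)-\mathbf X\|^2.$$

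Tameness gives $\sum_k\operatorname{Var}H_k(\mathbf X)\le\kappa V$. Since $\mathbf X$ is centered, $\sqrt r\le\sqrt{\kappa V}+\sqrt B$. The average risk $V+B$ is therefore at least $r/(1+\kappa)$.

On the other hand, projection does not increase the error when $\|\mathbf X\|\le A\sqrt r$. Markov's inequality and (7) give

$$\begin{aligned}V+B&\le\varrho+4A^2r\,\mathbb P(J(\mathbf X)>\nu)+4\,\mathbb E\big[\|\mathbf X\|^2;\ \|\mathbf X\|>A\sqrt r\big]\\&\le\varrho+4A^2c_0r+\frac{20r}{A^2}=\varrho+\frac r{2(1+\kappa)}.\end{aligned}$$

Thus $\varrho\ge r/(2(1+\kappa))\ge c_0r$. ∎

A constant signal whose value is centered Gaussian with variance $1/N$ is tame and has zero energy. Hence $R(\nu)\ge c_0$. Setting $r_\nu=2R(\nu)/c_0\ge2$, we obtain

$$\mathbf X\text{ tame and }\mathbb E\|\mathbf X\|^2\ge r_\nu\quad\Longrightarrow\quad\mathbb EJ(\mathbf X)>c_0\nu. \tag{10}$$

To apply (10) efficiently to $\mathbf w(t)$, we must reduce its squared norm to $r_\nu$ and its energy in the same proportion. Scaling achieves this for quadratic energies, but not for TV. Replacing $\mathbf w(t)$ by zero with high probability reduces the energy only on average, which does not help with the hard constraint in (2). The following proposition, our main tool, localizes $\mathbf w(t)$ on the graph instead.

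*Proposition 4:* There is an absolute constant $C_1\ge1$ with the following property. Let $\mathbf w$ be tame, let $e=\mathbb E\|\mathbf w\|^2$, and suppose that $\mathbb EJ(\mathbf w)\le\gamma e$ with $\gamma>0$. If $1\le r\le e/(C_1L)$, then there is a tame $\mathbf X$ with

$$\mathbb E\|\mathbf X\|^2\ge r,\qquad\mathbb EJ(\mathbf X)\le C_1qL^2\gamma r.$$

The proof is given in the Appendix.

## V. Optimal Estimation

### A. Exact Solvers

Call a map $S:\mathbb R^N\to\mathbb R^N$ *exact* if one of the following holds.

- For some $E:\mathbb R^N\to(-\infty,\infty]$, not identically infinite, $S(\mathbf y)$ minimizes $\|\mathbf y-\mathbf x\|^2+E(\mathbf x)$ for every $\mathbf y$. This includes every MAP and constrained ML estimator in white Gaussian noise.
- For some prior, $S(\mathbf y)$ is the posterior mean in white Gaussian noise.

In this subsection only, we consider (1) on the grid $\{1,\dots,n\}^d$ with $n\ge5$, under the following assumptions. On $(0,\infty)$, the odd force $F$ is continuous, nonnegative, and not identically zero. It is $C^2$ there except at finitely many break points, where $F'$ and $F''$ have finite one-sided limits. Finally, $F(s)+\Lambda s$ is nondecreasing on $\mathbb R$ for some $\Lambda$.

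The last condition makes the subgradient flow well posed, with $S_t$ Lipschitz [16]. The class contains the Huber, $p$-Laplacian, and Perona–Malik forces, as well as forces that jump at zero and then decrease with bounded slope.

*Proposition 5:* The map $S_t$ is exact for every $t>0$ if and only if $F$ is linear, or $d=1$ and $F$ is a multiple of $\operatorname{sgn}$. The prior may depend on $t$.

*Proof:* Let $\mathcal L$ be the grid Laplacian. For $F(s)=bs$, take $E(\mathbf x)=\langle\mathbf x,(e^{bt\mathcal L}-I)\mathbf x\rangle$. For $F=\operatorname{sgn}$ in 1-D, $S_t$ is exact with $E=2t\,\mathrm{TV}$ [1, Prop. 6].

For the converse, recall that a continuous exact map is a gradient (cf. [21]). In the first case, it is a continuous subgradient of the finite convex function

$$\mathbf y\mapsto\sup_{\mathbf x}\big[\langle\mathbf x,\mathbf y\rangle-\tfrac12\|\mathbf x\|^2-\tfrac12E(\mathbf x)\big].$$

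In the second case, it is $\nabla\ln\int e^{\langle\mathbf x,\mathbf y\rangle-\|\mathbf x\|^2/2}\,d\pi(\mathbf x)$, where $\pi$ is the prior. Thus the Jacobian of $S_t$ is symmetric on any open set where $S_t$ is $C^1$.

Fix consecutive pixels $h,i,j,k$ on a line, with $i,j,k$ interior.

*Step 1: $F$ is affine on $(0,\infty)$.* We use a commutator argument of the kind used for Fokker–Planck flows in [22]. Consider a short piece of trajectory on which no edge difference vanishes and break points are crossed only transversally. The flow is a local $C^1$ diffeomorphism there. Its Jacobian satisfies $\dot P=-HP$, where $H$ is the Laplacian whose edge weights are the values of $F'$ at the edge differences.

The matrices $P(t)$, $P(s)$, and $P(t)P(s)^{-1}$ for $s<t$ are Jacobians of solution maps, so all are symmetric. Hence the matrices $P(t)$ commute with one another, and so do the matrices $H(t)=-\dot PP^{-1}$.

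Put $s_1=u_j-u_i$ and $s_2=u_k-u_j$. The only common neighbor of $i$ and $k$ is $j$. The $(i,k)$ entry of the commutator therefore shows that

$$F'(s_1)/F'(s_2)\ \text{ is constant in time as long as }F'(s_2)\ne0. \tag{11}$$

If $F$ is constant on $(0,\infty)$, there is nothing to prove. Otherwise, choose $\beta>0$, not a break point, with $F'(\beta)\ne0$. Given $\alpha>0$, take a state with $s_1=\alpha$, $s_2=\beta$, and all other differences away from zero and the break points.

The value $u_h$ affects $\dot s_1$ but not $\dot s_2$. Choosing $u_h=u_i\pm z$, for a generic $z$ with $F(z)>0$, gives two different values of $\dot s_1$. If $\alpha$ is not a break point, differentiating (11) gives

$$F''(\alpha)F'(\beta)\dot s_1=F'(\alpha)F''(\beta)\dot s_2$$

for both choices, so $F''(\alpha)=0$. If $\alpha$ is a break point, one of the choices crosses it transversally, and (11) gives $F'(\alpha-)=F'(\alpha+)$. Thus $F(s)=bs+c\operatorname{sgn}s$ with $b,c\ge0$.

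*Step 2: $bc=0$.* Suppose that $b,c>0$. Take data with distinct values, all much smaller than $c/b$, such that the other neighbors of $i$ and $j$ lie above both. Let $u^0_j-u^0_i$ be positive and much smaller than every other difference. Then $u_j-u_i$ decreases at a rate close to $2c$, vanishes at a time $\tau>0$, and stays zero for a while.

Let $\mathbf n$ have entries $1$ at $j$, $-1$ at $i$, and zero elsewhere, and let $\Pi$ project orthogonally onto $\mathbf n^\perp$. Merging replaces the velocity by its image under $\Pi$. Shortly after $\tau$, the Jacobian is therefore

$$e^{-b(t-\tau)\Pi\mathcal L\Pi}\,\Pi\,e^{-b\tau\mathcal L}.$$

Its range is orthogonal to $\mathbf n$, so symmetry puts $\mathbf n$ in its kernel. This makes $\mathbf n$ an eigenvector of $\mathcal L$, which is false because $(\mathcal L\mathbf n)_h\ne0=n_h$.

*Step 3.* The remaining case, $F=c\operatorname{sgn}$ with $d\ge2$, is excluded by (3) after rescaling time. ∎

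### B. Minimax Estimation With an Energy Constraint

*Proposition 6:* Let $J$ be a convex graph energy of order $q$, and let the noise be regular. For every $\nu>0$, there is a deterministic time $T$ such that

$$\sup_{J(\mathbf x)\le\nu}\mathbb E\|\mathbf u(T)-\mathbf x\|^2\le2e(T)+8T\nu\le CqL^3R(\nu). \tag{12}$$

*Proof:* The first inequality holds at all times, by (9). Set

$$\gamma=\frac{c_0\nu}{C_1qL^2r_\nu},\qquad T=\frac{\ln N}{2\gamma}.$$

Every tame $\mathbf w$ with $\mathbb E\|\mathbf w\|^2\ge C_1Lr_\nu$ satisfies

$$\mathbb EJ(\mathbf w)>\gamma\,\mathbb E\|\mathbf w\|^2. \tag{13}$$

Otherwise Proposition 4, with $r=r_\nu$, would produce a vector that violates (10).

By (8), $\dot e\le-2\gamma e$ as long as $e\ge C_1Lr_\nu$. Since $e(0)\le N$ and $N\exp(-2\gamma T)=1$, we get $e(T)\le C_1Lr_\nu$. Finally, $T\nu\le CqL^3r_\nu$. ∎

In particular, $\inf_t[e(t)+t\nu]$ lies between $R(\nu)/8$ and $CqL^3R(\nu)$. The minimax risk of any such model can thus be found, up to this factor, by running its diffusion on pure noise.

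An implicit time step of the diffusion is a MAP estimation [6]. Logarithmically many such steps suffice.

*Corollary 1:* Under the same assumptions, let $\mathbf u^k$ minimize $\|\mathbf u-\mathbf u^{k-1}\|^2+J(\mathbf u)/\gamma$. For $k=\lceil\log_2N\rceil$, the worst-case risk of $\mathbf u^k$ on $\{J\le\nu\}$ is at most $CqL^3R(\nu)$.

*Proof:* Each step is odd and nonexpansive. The iterates started from pure noise satisfy $\|\mathbf w^{k-1}\|^2\ge\|\mathbf w^k\|^2+J(\mathbf w^k)/\gamma$. By (13), their mean squared norm at least halves at each step until it is below $C_1Lr_\nu$. For $\mathbf z^k=\mathbf u^k-\mathbf w^k-\mathbf x$, the calculation in Proposition 2 gives

$$\|\mathbf z^k\|^2-\|\mathbf z^{k-1}\|^2\le2\langle\mathbf z^k-\mathbf z^{k-1},\mathbf z^k\rangle\le2J(\mathbf x)/\gamma.$$

Summing over the steps completes the proof. ∎

### C. The Perona–Malik Equation

We now consider (1) on a connected unweighted graph of maximum degree $\Delta$, with

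$$F(s)=s\,g(s/K).$$

The profile $g$ is even, nonnegative, and nonincreasing on $[0,\infty)$, with $g(0)=1$. We assume that $zg(z)$ is $C^2$ with bounded first and second derivatives. Both profiles in [3], $1/(1+z^2)$ and $e^{-z^2}$, qualify.

For these profiles the equation diffuses backward across large jumps, and $J$ is not convex. For the second, $\{J\le\nu\}$ contains every signal with at most $2\nu/K^2$ nonzero edge differences, however large they are.

Let $D$ map a signal to its edge differences, so that $\|D\|^2\le2\Delta$. Let $R_2(\nu)$ be the minimax risk for the quadratic energy $\frac12\|D\mathbf x\|^2$. This energy dominates $J$, so $R_2(\nu)\le R(\nu)$.

*Proposition 7:* Let the noise be standard Gaussian. There is a constant $C_g$ such that, if $K\ge C_g\sqrt\Delta\,L$, then for every $\nu>0$ some deterministic time $T\le N^3$ satisfies

$$\sup_{J(\mathbf x)\le\nu}\mathbb E\|\mathbf u(T)-\mathbf x\|^2\le CLR_2(\nu)\le CLR(\nu).$$

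*Proof of Proposition 7, Part 1—Stability:* Choose $z_0\in(0,1]$, depending only on $g$, such that $F'\ge1/2$ on $[-z_0K,z_0K]$. Then

$$\tfrac14\min(s^2,z_0^2K^2)\le\varphi(|s|)\le\tfrac12s^2. \tag{14}$$

The function $F'$ is bounded and has Lipschitz constant $C/K$. Writing $F(a+b)-F(a)-F(b)=\int_0^b[F'(a+s)-F'(s)]\,ds$, we get

$$|F(a+b)-F(a)-F(b)|^2\le Cb^2\min(1,a^2/K^2)\le CK^{-2}b^2\varphi(|a|).$$

Let $\mathbf w$ and $\mathbf w+\mathbf v$ be any two solutions of (1). Applying the last inequality on each edge gives $\dot{\mathbf v}=-\nabla J(\mathbf v)-\mathbf f$, where

$$\|\mathbf f\|^2\le\lambda(t)J(\mathbf v),\qquad\lambda(t)=C_2\Delta K^{-2}\|D\mathbf w(t)\|_\infty^2,$$

and $C_2$ depends only on $g$. Consequently,

$$\tfrac d{dt}J(\mathbf v)=-\|\dot{\mathbf v}\|^2-\langle\mathbf f,\dot{\mathbf v}\rangle\le-\tfrac12\|\dot{\mathbf v}\|^2+\tfrac12\lambda J(\mathbf v).$$

Suppose that $\int_0^t\lambda\le1$. Gronwall's inequality gives

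$$J(\mathbf v(s'))\le2J(\mathbf v(s))\quad\text{for }s\le s'\le t. \tag{15}$$

Integrating once more gives $\int_0^t\|\dot{\mathbf v}\|^2\le4J(\mathbf v(0))$. With $\mathbf v(0)=\mathbf x$, the Cauchy–Schwarz inequality yields (9) for every $\mathbf x$. Convexity has thus been replaced by a condition on the pure noise solution alone.

*Part 2—The Condition Holds With High Probability:* Define

$$\mathcal G_t=\Big\{\boldsymbol\xi:\ \|\boldsymbol\xi\|_\infty\le z_0K/2,\ \int_0^t\lambda\le1\Big\}.$$

These sets are compact, symmetric, decreasing in $t$, and contain zero. By the maximum principle, a solution started in $\mathcal G_0$ keeps all its edge differences in $[-z_0K,z_0K]$.

Let $\mathbf v$ be the difference of two solutions started in $\mathcal G_t$. Since $F'\ge1/2$ on that interval,

$$\tfrac d{ds}\|\mathbf v\|^2\le-\|D\mathbf v\|^2\le-2J(\mathbf v).$$

Combining this with (15) gives $tJ(\mathbf v(t))\le\|\mathbf v(0)\|^2$. Since $\|D\mathbf v\|_\infty\le2z_0K$, (14) gives $\|D\mathbf v\|^2\le16J(\mathbf v)$. Each edge difference of $\mathbf w(t)$ is therefore an odd function on $\mathcal G_t$ with Lipschitz constant at most

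$$\min(\sqrt2,\,4/\sqrt t)\le\ell(t):=5/\sqrt{1+t}.$$

For each edge $a$, extend this function to $\mathbb R^N$ by the McShane formula and take the odd part. The result $Z_{a,t}$ is odd and $\ell(t)$-Lipschitz, and it agrees with $(D\mathbf w(t))_a$ on $\mathcal G_t$. It is jointly measurable in $(t,\boldsymbol\xi)$, because the McShane infimum is lower semicontinuous.

Gaussian concentration [17] gives $\mathbb EZ_{a,t}^{2p}\le(Cp\,\ell(t)^2)^p$ for $p\ge1$. Take $p=12L$. There are fewer than $N^2$ edges, so Minkowski's inequality shows that

$$Y=\int_0^{N^3}\max_aZ_{a,t}^2\,dt\quad\text{satisfies}\quad(\mathbb EY^p)^{1/p}\le CL^2.$$

If $\boldsymbol\xi\in\mathcal G_0\setminus\mathcal G_{N^3}$, then $\int_0^{t^*}\lambda=1$ for some $t^*\le N^3$, and $\boldsymbol\xi\in\mathcal G_t$ for all $t\le t^*$. This forces $Y\ge K^2/(C_2\Delta)$. For large $C_g$, Markov's inequality bounds the probability of this event by $2^{-p}$. A Gaussian tail bound does the same for the complement of $\mathcal G_0$. Thus

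$$\mathbb P(\boldsymbol\xi\notin\mathcal G_{N^3})\le N^{-12}. \tag{16}$$

*Part 3—Risk:* Modify $F$ outside $[-z_0K,z_0K]$ by continuing it with slope 1. Let $\tilde{\mathbf w}(t)$ be the modified flow started from $\boldsymbol\xi$, and put $\tilde e(t)=\mathbb E\|\tilde{\mathbf w}(t)\|^2$. The modified energy is even and convex, so $\tilde{\mathbf w}(t)$ is tame and has nonincreasing norm. Moreover, $\tilde{\mathbf w}=\mathbf w$ on $\mathcal G_0$, and

$$\dot{\tilde e}\le-\mathbb E\|D\tilde{\mathbf w}\|^2.$$

Let $r=2R_2(\nu)/c_0$. While $\tilde e\ge r$, apply (10) for the quadratic energy to $(r/\tilde e)^{1/2}\tilde{\mathbf w}$. This gives $\dot{\tilde e}\le-(2c_0\nu/r)\tilde e$, so $\tilde e\le r$ at time $r\ln N/(2c_0\nu)$.

The flow also conserves the mean. On a connected graph, the squared distance of a signal $\mathbf z$ from its mean is at most $N^2\|D\mathbf z\|^2$. Hence $\tilde e(N^3)\le1+N\exp(-N)\le r$. The smaller of these two times, $T$, satisfies

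$$\tilde e(T)+T\nu\le CLR_2(\nu). \tag{17}$$

On $\mathcal G_{N^3}$, (9) bounds the squared error by $2\|\tilde{\mathbf w}(T)\|^2+8T\nu$.

Off this set, we use $\|\mathbf u(T)-\mathbf u^0\|^2\le TJ(\mathbf u^0)$, which holds for the gradient flow of any smooth nonnegative energy. The upper bound in (4) needs only a nonnegative, nonincreasing diffusivity, so $J(\mathbf u^0)\le2\nu+2\Delta\|\boldsymbol\xi\|^2$. The squared error is then at most $4T\nu+CN^4\|\boldsymbol\xi\|^2$. By (16) and the Cauchy–Schwarz inequality, the last term contributes at most $C$ to the risk. Since $R_2(\nu)\ge c_0$, the result follows from (17). ∎

### D. Adaptive Stopping

The stopping rule proposed in [1] for an unknown parameter is heuristic. We obtain a guarantee by using Lepskii's method [23]. The rule needs the function $e$, which depends only on the diffusion and the noise distribution.

Let $\rho_k=2^{-k}\sqrt N$. For each $k\ge0$ with $\rho_k\ge1$, set

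$$t_k=\inf\{t:e(t)\le\rho_k^2\},$$

and discard the infinite times. For the Perona–Malik equation, use $\tilde e$ and discard the times beyond $N^3$. In both cases $t_0=0$. Let $\hat k$ be the first $k$ for which

$$\|\mathbf u(t_{k+1})-\mathbf u(t_j)\|>8\rho_j\quad\text{for some }j\le k,$$

or the last available index if there is no such $k$. The output is $\hat{\mathbf x}=\mathbf u(t_{\hat k})$.

*Proposition 8:* Simultaneously for all $\nu>0$, the worst-case risk of $\hat{\mathbf x}$ on $\{J\le\nu\}$ is at most $CqL^3R(\nu)$ under the assumptions of Proposition 6, and at most $CLR(\nu)$ under those of Proposition 7.

*Proof:* Consider the convex case. Take $T$ from Proposition 6, and put $\rho^2=\max(1,e(T),T\nu)$. Let $k$ be the largest index with $\rho_k\ge\rho$, or zero if there is none. Then $t_k\le T$, $t_k\nu\le\rho_k^2$, and $\rho_k\le2\rho$. Writing $W_j=\|\mathbf w(t_j)\|$, we have from (9)

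$$\|\mathbf u(t_j)-\mathbf x\|\le W_j+2\rho_k\quad\text{for }j\le k.$$

If $\hat k\ge k$, the rule gives $\|\hat{\mathbf x}-\mathbf x\|\le W_k+10\rho_k$, and $\mathbb EW_k^2\le\rho_k^2$.

If $\hat k<k$, then, since $W_j$ is nonincreasing, some $j\le\hat k$ has $8\rho_j<2W_j+4\rho_k$. Hence $W_j>2\rho_j$, and

$$\|\hat{\mathbf x}-\mathbf x\|\le W_j+2\rho_k\le2(W_j-\rho_j)_++2\rho_k.$$

Tameness and $\mathbb EW_j\le\rho_j$ give $\mathbb E(W_j-\rho_j)_+^2\le1$. There are at most $L$ indices, so the risk is at most $C(\rho^2+L)$. The claim follows from (12) and $R(\nu)\ge c_0$.

For the Perona–Malik equation, the same argument applies on $\mathcal G_{N^3}$, with $\tilde{\mathbf w}$ and (17). The rule always ensures $\|\hat{\mathbf x}-\mathbf u^0\|\le8\sqrt N$, so by (16) the complementary event contributes at most $C$. ∎

## VI. Conclusions and Future Research Directions

Within the class of grid diffusions considered here, the equation of [1] is the only nonlinear one that is an exact MAP estimator or posterior mean at all times. Near-minimax optimality is much more common. It holds for all convex graph energies of bounded order in regular noise, and for the Perona–Malik equation in Gaussian noise when the threshold is high enough.

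Three questions remain open.

- In the convex case, the worst possible loss lies between orders $\log N$ and $\log^3N$. We do not know the correct power.
- Proposition 7 does not cover thresholds at or below the noise level, where the noise itself diffuses backward.
- Our bounds do not cover the 2-D algorithm of [1], which never splits a region and is not the gradient flow studied here.

## Appendix

We prove Proposition 4. The idea is to cut $\mathbf w$ into pieces of bounded variance, at a small cost in energy, and keep the cheapest pieces.

It suffices to treat $q=1$. Indeed, let $J_1$ be obtained by applying each $\varphi_a$ separately to the absolute values of the entries of $D_a\mathbf u$ and summing. Then $J_1$ has order 1 and $J\le J_1\le qJ$. From now on, every term of $J$ has the form $\varphi(|u_i-u_j|)$.

### A. Three Auxiliary Lemmas

The first lemma isolates one range of amplitudes. For $h>0$, define

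$$\theta_h(s)=\operatorname{sgn}(s)\min\{h,(|s|-h)_+\}.$$

Applied sample by sample, this map is odd and nonexpansive.

*Lemma 1:* Under the assumptions of Proposition 4, there is an $h>0$ for which $A=\mathbb E\|\theta_h(\mathbf w)\|^2$ satisfies

$$A\ge\frac e{CL},\qquad\mathbb EJ(\theta_h(\mathbf w))+\mathbb EJ(\theta_{h/2}(\mathbf w))\le128\gamma A.$$

*Proof:* Let $h$ range over the integer powers of 2. Write $A_h$ for the mean squared norm and $B_h$ for the sum of the two energies. The functions $\theta_h$ are nondecreasing and sum to the identity. By (4), $\sum_hJ(\theta_h(\mathbf w))\le J(\mathbf w)$, so $\sum_hB_h\le2\gamma e$.

Values $|w_i|<1/(2\sqrt N)$ contribute at most $1/4\le e/4$ to $e$. By (7), values $|w_i|\ge5$ contribute at most $e/5$. The remaining range is covered by the intervals $[2h,4h)$ for $h$ in a set $\mathcal H$ of size at most $CL$.

For $|s|\in[2h,4h)$ we have $\theta_h(s)^2\ge s^2/16$. Hence $\sum_{\mathcal H}A_h\ge e/32$, and

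$$\sum_{h\in\mathcal H}\Big(A_h-\frac{B_h}{128\gamma}\Big)\ge\frac e{64}.$$

The largest term gives the required $h$. ∎

Fix this $h$, and put

$$\mathbf f=\theta_h(\mathbf w),\qquad\mathbf v=\frac2h\theta_{h/2}(\mathbf w),\qquad\alpha_i=\mathbb Ef_i^2,\qquad s_i^2=\mathbb Ev_i^2.$$

We have $|f_i|\le h$ and $|v_i|\le1$, and $f_i\ne0$ implies $|v_i|=1$. Therefore

$$\mathbb P(f_i\ne0)\le s_i^2,\qquad\alpha_i\le\min(1,h^2s_i^2). \tag{18}$$

Call $i$ *active* if $s_i>0$. At other vertices, $f_i=0$ almost surely.

We label the active vertices by correlated sampling, in the manner of [24], [25]. Take a Poisson process of points $(\mathbf v^k,\tau_k)$ whose intensity is the law of $\mathbf v$ times Lebesgue measure on $(0,\infty)$. Vertex $i$ ranks the points in increasing order of

$$T_i(k)=\tau_k/(v_i^k)^2.$$

Its *label* consists of its first point $k$ and the sign of $v_i^k$. If $k'$ is its second point, its *margin* is $\mu_i=1-T_i(k)/T_i(k')$.

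By the mapping and marking theorems [26], the finite values $T_i(k)$ form a Poisson process of rate $s_i^2$. In ranked order, the attached vectors are independent of these values and of one another. Each has the law of $\mathbf v$ reweighted by $v_i^2/s_i^2$. In particular, $\mu_i$ is uniform on $[0,1]$ and independent of the first two vectors.

The second lemma shows that weakly correlated vertices are often labeled differently.

*Lemma 2:* Two active vertices $i,j$ have the same label with probability at most

$$\frac12\Big(1+\frac{\mathbb Ev_iv_j}{s_is_j}\Big).$$

*Proof:* A point at $(\mathbf v,\tau)$ is first for $i$ with probability $\exp(-\tau s_i^2/v_i^2)$. The larger of two numbers is at least their geometric mean, so the point is first for both $i$ and $j$ with probability at most $\exp(-\tau s_is_j/|v_iv_j|)$.

Integrate over the points with $v_iv_j>0$, using the Mecke formula [26]. This gives the bound $\mathbb E(v_iv_j)_+/(s_is_j)$. The claim follows from $\mathbb E|v_iv_j|\le s_is_j$. ∎

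The third lemma bounds the cost of tapering a signal to zero where the label changes. For $0<\eta\le1$, let $c_i=\min(1,\mu_i/\eta)$. Define $\omega_{ij}=|c_i-c_j|$ if $i$ and $j$ have the same label, and $\omega_{ij}=c_i+c_j$ otherwise.

*Lemma 3:* For every potential $\varphi$ and active $i,j$,

$$\min(s_i^2,s_j^2)\,\mathbb E\varphi(h\omega_{ij})\le\frac C\eta\,\mathbb E\varphi\Big(\frac h2|v_i-v_j|\Big).$$

*Proof:* When $(v_i,v_j)\ne(0,0)$, put

$$\delta(\mathbf v)=\min\Big\{1,\frac{|v_i-v_j|}{\max(|v_i|,|v_j|)}\Big\},$$

and otherwise put $\delta(\mathbf v)=0$. For $n\in\{i,j\}$, let $\delta_n$ be the larger value of $\delta(\cdot)$ on the first two points of $n$. Let $\delta_*=\max(\delta_i,\delta_j)$. We claim that

$$\begin{cases}|\mu_i-\mu_j|\le4\delta_*&\text{if the labels agree,}\\ \mu_i,\mu_j\le4\delta_*&\text{otherwise.}\end{cases} \tag{19}$$

This is trivial if $\delta_*=1$. Otherwise, let $\mathcal K$ consist of the first two points of $i$ and of $j$. On $\mathcal K$, the values $v_i^k$ and $v_j^k$ have the same sign, and $T_i(k)/T_j(k)$ lies between $(1-\delta_*)^2$ and its reciprocal. For $k\in\mathcal K$, define

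$$G_n(k)=\Big(1-\frac{T_n(k)}{\min_{k'\in\mathcal K\setminus\{k\}}T_n(k')}\Big)_+.$$

This equals $\mu_n$ if $k$ is first for $n$, and zero otherwise. Moreover, $|G_i(k)-G_j(k)|\le1-(1-\delta_*)^4\le4\delta_*$. This proves (19).

By (19), $\omega_{ij}\le\min(2,8\delta_*/\eta)$, and $\omega_{ij}\ne0$ forces both margins to be at most $\eta+4\delta_*$. Now $\delta_*$ is one of $\delta_i,\delta_j$, and each $\mu_n$ is uniform and independent of $\delta_n$. Hence

$$\mathbb E\varphi(h\omega_{ij})\le\sum_{n\in\{i,j\}}\mathbb E\Big[(\eta+4\delta_n)\,\varphi\big(h\min(2,8\delta_n/\eta)\big)\Big]\le\frac{320}\eta\sum_{n\in\{i,j\}}\mathbb E\varphi(h\delta_n).$$

The second inequality follows from (5), applied separately for $\delta_n\le\eta$ and $\delta_n>\eta$.

Finally, the law of the first two vectors, $|v_n|\le1$, and (5) give

$$s_n^2\,\mathbb E\varphi(h\delta_n)\le2\,\mathbb E\big[v_n^2\varphi(h\delta(\mathbf v))\big]\le2\,\mathbb E\varphi(h|v_n|\delta(\mathbf v))\le8\,\mathbb E\varphi\Big(\frac h2|v_i-v_j|\Big).\qquad∎$$

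### B. Proof of Proposition 4

Let $m=\lceil\log_{4/3}N\rceil\le CL$ and $\eta=1/(2m)$. Draw $m$ labelings, independently of one another and of $\mathbf w$, and index them by a superscript $l$. Two active vertices belong to the same *cell* if all their labels agree.

Put $\chi_i=\min_lc_i^l$. Then $\mathbb P(\chi_i=1)\ge1-m\eta=1/2$. For a cell $Q$, let $\mathbf f^Q$ equal $\chi_if_i$ on $Q$ and zero elsewhere. Define its mass and cost by

$$M(Q)=\mathbb E_{\mathbf w}\|\mathbf f^Q\|^2=\sum_{i\in Q}\chi_i^2\alpha_i,\qquad\Gamma(Q)=\mathbb E_{\mathbf w}J(\mathbf f^Q).$$

*Mass.* Fix an active vertex $i$, and let $b_j=\mathbb Ev_iv_j$. The vector $h\mathbf v/2$ is tame, so (7) gives

$$\|\mathbf b\|^2=\mathbb E[v_i\langle\mathbf v,\mathbf b\rangle]\le\frac{2s_i}h\|\mathbf b\|.$$

By (18), the vertices $j$ with $b_j\ge s_is_j/2$ therefore have total weight $\sum_j\alpha_j\le16$. By Lemma 2, any other active vertex shares the cell of $i$ with probability at most $(3/4)^m\le1/N$. The expected weight of that cell is thus at most 17.

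Call a cell *light* if its weight is at most 68. With probability at least $1/4$, vertex $i$ lies in a light cell and has $\chi_i=1$. The total mass $M$ of the light cells therefore satisfies

$$\mathbb EM\ge A/4. \tag{20}$$

*Cost.* Consider one term $\varphi(|u_i-u_j|)$ of $J$, with $i,j$ active. If they share a cell, then $|\chi_i-\chi_j|\le\max_l\omega^l_{ij}$. If they do not, then $\chi_i+\chi_j\le\max_l\omega^l_{ij}$. In both cases, (4) gives

$$\begin{aligned}\sum_Q\varphi(|f_i^Q-f_j^Q|)&\le\varphi\Big(|f_i-f_j|+\min(|f_i|,|f_j|)\max_l\omega^l_{ij}\Big)\\&\le2\varphi(|f_i-f_j|)+2\cdot\mathbf 1\{f_if_j\ne0\}\sum_{l=1}^m\varphi(h\omega^l_{ij}).\end{aligned}$$

If either vertex is inactive, the first term alone is an upper bound.

The event $f_if_j\ne0$ is independent of the labelings and has probability at most $\min(s_i^2,s_j^2)$. Apply Lemma 3, sum over the terms of $J$, and use Lemma 1. The total cost $\Gamma=\sum_Q\Gamma(Q)$ then satisfies

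$$\mathbb E\Gamma\le\beta A,\qquad\beta=Cm^2\gamma. \tag{21}$$

*Selection.* By (20) and (21), some realization of the labelings has $M-\Gamma/(8\beta)\ge A/8$. Fix it. Then $\Gamma\le8\beta M$. If $C_1$ is large enough, Lemma 1 also gives $M\ge A/8\ge r$.

Order the light cells of positive mass by increasing $\Gamma(Q)/M(Q)$, and take the shortest initial segment whose mass is at least $r$. Its mass is at most $r+68\le69r$, and its cost is at most $8\beta$ times its mass.

Let $\mathbf X$ be the sum of the signals $\mathbf f^Q$ over this segment. Each $X_i$ is a fixed number in $[0,1]$ times $\theta_h(w_i)$, so $\mathbf X$ is tame. By construction, $\mathbb E\|\mathbf X\|^2\ge r$. Each term of $J$ involves at most two cells, so (4) gives

$$\mathbb EJ(\mathbf X)\le2\cdot8\beta\cdot69r\le C_1L^2\gamma r.\qquad∎$$
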